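\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\gw}{\nabla_w}
\newcommand{\hK}{\hat K}
\newcommand{\plog}{\operatorname{polylog}}

\title{Reducing higher-order weak Galerkin poroelasticity with arbitrary
coefficient jumps to low order at nearly linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We study the linear systems that arise from the implicit Euler scheme and weak
Galerkin elements of degree $k$ for the Biot model on a shape-regular mesh of $N$
triangles or tetrahedra. All five material coefficients are constant on each
element and may jump arbitrarily between elements. We construct a block diagonal
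preconditioner whose blocks have condition numbers $O(\log^2(k+2))$, uniformly in
the coefficients, the time step, the mesh size, and the domain. In dimension $d$,
one application takes $Nk^d\plog(k+2)$ arithmetic operations and two low-order
solves on the same mesh. The low-order systems have degree zero for the gradient
form of the elastic energy. They have displacements of degree one for a stabilized
strain form, which remains consistent when the shear modulus jumps. For the
gradient form with constant shear modulus on a fixed Lipschitz domain, we obtain a
complete randomized solver of nearly linear cost, with polylogarithmic dependence
on bounds for the coefficients. The analysis rests on an explicit, degree-uniform
expression for the norm of the weak gradient. This expression also shows that, for
small time steps, preconditioners with a nonnegative kernel give the pressure block
a condition number of order at least $k$.

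\vspace{5pt}
\noindent\textbf{Keywords:}
Poroelasticity, Weak Galerkin, High order, Coefficient jumps, Block preconditioning.

\vspace{5pt}
\noindent\textbf{Mathematics Subject Classification (2020):}
65N30, 65F08, 65N55, 74F10

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We are concerned with the cost of solving weak Galerkin (WG) discretizations of
linear poroelasticity when the polynomial degree is high and the medium is
heterogeneous. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded
polytopal domain. The displacement $\V u$ and the fluid pressure $p$ satisfy
\begin{equation}\label{biot}
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\V u)+(\lambda\nabla\cdot\V u-\alpha p)\V I\big)=\V f,\\
\partial_t(\alpha\nabla\cdot\V u+c_0p)-\nabla\cdot(\kappa\nabla p)=f_p,
\end{cases}
\end{equation}
with initial conditions and Dirichlet conditions for both fields. The coefficients
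are the Lam\'e parameters $\mu>0$ and $\lambda\ge0$, the Biot--Willis coefficient
$\alpha\ge0$, the storage capacity $c_0\ge0$, and the permeability $\kappa>0$.
We assume that they are constant on each mesh element.

Preconditioners that are robust in the size of these parameters are well
developed; see, e.g., \cite{LMW,HW2}, and \cite{LS} for heterogeneous materials.
Huang and Wang \cite{HW} treated the lowest-order WG method with constant
coefficients on quasi-uniform meshes. They removed the near singularity caused by
large $\lambda$ with a rank-one term that preserves the solution. They ended by
asking whether the analysis extends to higher-order WG methods and to spatially
varying parameters.

High degree on simplices is difficult even for a scalar equation. The Schwarz
method of \cite{SMPZ} is robust in the degree $k$, and Li and Zheng \cite{LZ}
study coefficient-robust versions for diffusion. Solving the local problems of
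such methods by dense elimination costs $O(k^{3d})$ operations. Brubeck et al.\
\cite{BFKP} lowered the cost on tetrahedra to $O(k^6)$, in the
stiffness-dominated regime, and named $O(k^{d+1})$ as an open target.
Low-order-refined preconditioning is uniform in $k$ on tensor-product elements
\cite{Canuto,PKD}. Pazner \cite{Pazner} extended it to triangles, where the
transfer to polynomials of total degree $k$ involves blocks of order $k^2$.
Khurana et al.\ \cite{Khurana} tested it numerically on tetrahedra.

The objective of this work is to answer both parts of the question in \cite{HW}
at once, for shape-regular simplicial meshes with $N$ elements. We obtain the
following results.
\begin{itemize}
\item For arbitrary elementwise values of all five coefficients, the system of
degree $k$ can be preconditioned using low-order systems on the same mesh. The
minimal residual method (MINRES) then needs $O(\log^2(k+2))$ iterations per digit.
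The constant depends only on the shape regularity of the mesh
(Theorems~\ref{thm:blocks} and~\ref{thm:minres}).
\item All remaining work in an iteration is $Nk^d$ up to logarithmic factors, and
so is nearly proportional to the number of unknowns. For constant $\mu$ on a fixed
Lipschitz domain, with the elastic form used in \cite{HW}, the low-order solves
also have nearly linear cost by a randomized algorithm (Theorem~\ref{thm:cost}).
\item For small time steps, every preconditioner with a nonnegative kernel gives
the pressure block a condition number of order at least $k$
(Proposition~\ref{pro:nogo}). This covers any low-order-refined $M$-matrix to which
loads are transferred with nonnegative weights.
\end{itemize}
Operation counts refer to exact arithmetic. When $\mu$ jumps, we make no claim
about the cost of the low-order solves, whose size is $O(N)$.

The main tool is Lemma~\ref{lem:energy}. It expresses the WG energy of degree $k$
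as a sum, over all degrees $i\le k$, of weighted mismatches between the facet and
interior values truncated at degree $i$. It follows that facet modes close to the
top degree cannot form thin boundary layers. We therefore split each facet into
dyadic bands according to the \emph{distance from the top degree}. This splitting
is stable on each element separately, so coefficient jumps do not affect it.

Several ingredients are borrowed. The two-level structure and its squared
logarithm come from iterative substructuring \cite{BCMP,TW}. Coarse spaces of
facet averages were used for coefficient jumps in \cite{Sarkis}, and
Lemma~\ref{lem:face} is a counterpart of the face estimate in \cite{WTW}. We use
the polynomial extension theorem of \cite{BPS,EV}, polynomial-preserving averaging
in the spirit of \cite{CM,KMR}, the tensor-product equivalences of \cite{PKD}, and
the sparse factorization of \cite{KS}.

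Section~\ref{sec:wg} describes the discretization. Section~\ref{sec:ref} analyzes
the weak gradient on one element. Section~\ref{sec:minres} defines the
preconditioner and studies its convergence and cost, and
Section~\ref{sec:concl} contains concluding remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weak Galerkin discretization}\label{sec:wg}

Let $\mathcal T_h$ be a conforming, shape-regular simplicial mesh, and let $h_K$ be
the diameter of an element $K$. Quasi-uniformity is not assumed. We take $k\ge1$
and put $L=\log(k+2)$. Unless stated otherwise, the constants in $\lesssim$ and
$\approx$ depend only on shape regularity. We identify symmetric matrices with
their quadratic forms and write $A(v)$ for $v^TAv$.

Following \cite{WY}, let $W_k$ consist of the pairs $v=\{v^\circ,v^\partial\}$ with
$v^\circ|_K\in P_k(K)$ on each element and $v^\partial|_F\in P_k(F)$ on each facet.
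The subspace $W_k^0$ has $v^\partial=0$ on $\partial\Omega$. The weak gradient
$\gw v\in RT_k(K)=P_k(K)^d+\V xP_k(K)$ is defined by
\[
(\gw v,\V w)_K=(v^\partial,\V w\cdot\V n)_{\partial K}-(v^\circ,\nabla\cdot\V w)_K,
\qquad\forall\,\V w\in RT_k(K).
\]
Let $\Pi_k$ and $\Pi_k^F$ be the $L^2$ projections onto $P_k(K)$ and $P_k(F)$. For
vector fields, $\gw$ acts by rows and $\gw\cdot\V u=\Pi_k\operatorname{tr}\gw\V u$.
Put $Q_k\phi=\{\Pi_k\phi,\Pi_k^F\phi\}$, and identify $\phi\in P_k(K)$ with
$Q_k\phi$. By definition, $\gw Q_k\phi$ is the $L^2$ projection of $\nabla\phi$
onto $RT_k(K)$. Hence
\begin{equation}\label{commute}
\|\gw Q_k\phi\|_K\le\|\nabla\phi\|_K,\qquad
\gw\cdot Q_k\boldsymbol\phi=\Pi_k\nabla\cdot\boldsymbol\phi,\qquad
\|\gw Q_rv\|_K\le\|\gw v\|_K .
\end{equation}
In the last inequality $v\in W_k$ and $r\le k$. The weak gradient of a function in
$W_r$ is always taken in $RT_r$.

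We discretize the elastic energy by $A(\V u)+\|\gamma^{1/2}\gw\cdot\V u\|^2$,
where $A=\sum_KA_K$, in one of two ways:
\begin{align*}
\text{(G)}\quad&A_K(\V u)=\mu\|\gw\V u\|_K^2,
 &&\gamma=\lambda+\mu,&&r=0;\\
\text{(S)}\quad&A_K(\V u)=\mu\big(2\|\operatorname{sym}\gw\V u\|_K^2
 -\tfrac1d\|\gw\cdot\V u\|_K^2+|\operatorname{curl}\gw\V u|_{-1,K}^2\big),
 &&\gamma=\lambda+\tfrac\mu d,&&r=1.
\end{align*}
The integer $r$ will be the degree of the low-order displacement. The gradient
form (G) is the one in \cite{HW}. It is consistent with \eqref{biot} only for
constant $\mu$, although our estimates hold for every $\mu$. In the strain form
(S), $|\cdot|_{-1,K}$ is any Hilbert norm on $P_k(K)$ that is uniformly equivalent
to $\sup_{\phi\in H_0^1(K)}(\cdot,\phi)_K/\|\nabla\phi\|_K$. An inexpensive choice
is given in Section~\ref{sec:impl}. The curl term vanishes on $Q_kP_{k+1}(K)^d$,
so (S) reproduces the Lam\'e energy on these polynomials for any $\mu$.

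\begin{lem}\label{lem:korn}
Let $\mathcal R\subset P_r^d$ be the translations for (G) and the rigid motions
for (S). Then
\[
A_K(\V u)\approx\mu\min_{\boldsymbol\rho\in\mathcal R}\|\gw(\V u-\boldsymbol\rho)\|_K^2 .
\]
\end{lem}

\begin{proof}
Only (S) needs a proof, which is a Korn inequality for incompatible fields
(cf.\ \cite{NPW}). Put $G=\gw\V u$. Since
$\|\gw\cdot\V u\|_K^2\le d\|\operatorname{sym}G\|_K^2$, we have
$A_K/\mu\approx\|\operatorname{sym}G\|_K^2+|\operatorname{curl}G|_{-1,K}^2$.
This is $\lesssim\|G\|_K^2$, and it does not change when a constant skew matrix is
added to $G$.

Conversely, let $Z$ be the skew part of $G$. A third-order tensor that is skew in
its first two indices and symmetric in its last two vanishes. Thus every
$\partial_lZ_{ij}$ is a linear combination of the differences
$\partial_lZ_{ij}-\partial_jZ_{il}$, and hence of entries of
$\operatorname{curl}G$ and $\nabla\operatorname{sym}G$. The Ne\v{c}as inequality
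$\|Z-\Pi_0Z\|_K\lesssim\|\nabla Z\|_{H^{-1}(K)}$ completes the proof.
\end{proof}

In particular, $A$ is positive definite on $(W_k^0)^d$. As in \cite{LMW,HW}, we
introduce a third field, $\xi=\alpha p^\circ-\gamma\gw\cdot\V u$, which is a
discontinuous piecewise polynomial of degree $k$. One implicit Euler step then has
the matrix
\begin{equation}\label{system}
\mathcal A=\begin{bmatrix}A&-B^T\\-B&-C\end{bmatrix},
\end{equation}
acting on $\V u$ and $(\xi,p)$. Here $(\xi,p)^TB\V u=(\xi,\gw\cdot\V u)$ and
\[
C(\xi,p)=\sum_K\Big(\gamma^{-1}\|\xi-\alpha p^\circ\|_K^2+c_0\|p^\circ\|_K^2
+\kappa\Delta t\|\gw p\|_K^2\Big).
\]
The Schur complement $S=C+BA^{-1}B^T$ is positive definite, and
\[
S(\xi,p)=|\xi|_k^2+C(\xi,p),\qquad
|\xi|_k=\sup_{\V u\in(W_k^0)^d}\frac{(\xi,\gw\cdot\V u)}{A(\V u)^{1/2}} .
\]
We call $A_p(p)=C(0,p)$ the pressure block. Define
\begin{equation}\label{sK}
m=c_0+\frac{\alpha^2}{\gamma},\qquad
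s_K=\max\Big\{1,\;h_K\sqrt{\frac{m}{\kappa\Delta t}}\Big\},\qquad
\theta_K=\min\{s_K,(k+1)^2\}.
\end{equation}

The \emph{low-order system} is \eqref{system} on the same mesh, with
$\V u\in(W_r^0)^d$, piecewise constant $\xi$, $p\in W_0^0$, and with $\kappa$
replaced by $\theta_K\kappa$. Its leading block and Schur complement are denoted by
$A_c$ and $S_c$, and the analogue of $|\xi|_k$ by $|\xi|_c$. One solve with this
system applies $S_c^{-1}$. For (G) it is the scheme of \cite{HW}, before
regularization, with variable coefficients.

We shall use the following known result.

\begin{pro}\label{pro:EV}
Let $\Gamma$ be a possibly empty union of facets of $K$. Let $f\in P_k(K)$, and let
$g$ be of degree at most $k$ on each facet in $\Gamma$, with
$(f,1)_K=(g,1)_{\partial K}$ if $\Gamma=\partial K$. Under the constraints
$\nabla\cdot\boldsymbol\sigma=f$ and $\boldsymbol\sigma\cdot\V n|_\Gamma=g$,
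\[
\min_{\boldsymbol\sigma\in RT_k(K)}\|\boldsymbol\sigma\|_K\lesssim
\min_{\boldsymbol\sigma\in H(\operatorname{div},K)}\|\boldsymbol\sigma\|_K .
\]
\end{pro}

\begin{proof}
See \cite{BPS} for $d=2$ and \cite[Appendix~A]{EV} for $d=3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The band decomposition strategy}\label{sec:ref}

In this section we work on the regular simplex $\hK$ of height one. The Piola
transformation gives $\|\gw v\|_K^2\approx h_K^{d-2}\|\gw v\|_{\hK}^2$, where we
use the same symbol for a function and its affine pullback. Let $\V a_F$ be the
vertex opposite the facet $F$, and let $\ell_F$ be its barycentric coordinate, so
that $\nabla\ell_F=-\V n_F$.

Put $\pi_i=\Pi_i-\Pi_{i-1}$ and $\pi_j^F=\Pi_j^F-\Pi_{j-1}^F$, and let
$\mathcal V_i$ be the range of $\pi_i$. For $v\in W_k(\hK)$ and $0\le i\le k$,
define
\[
v_i=\pi_iv^\circ,\qquad y_{F,i}=\Pi_i^Fv^\partial-(\Pi_iv^\circ)|_F,\qquad
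e_i(v)=i^2\|v_i\|^2+(i+1)\sum_F\|y_{F,i}\|_F^2 .
\]

\begin{lem}\label{lem:energy}
Uniformly in $k\ge0$, we have $\displaystyle\|\gw v\|^2\approx\sum_{i=0}^ke_i(v)$.
\end{lem}

\begin{proof}
The field $\V x-\V a_F$ has normal component one on $F$ and zero on the other
facets. For $q\in P_i$ we have $(\V x-\V a_F)\cdot\nabla q-iq\in P_{i-1}$. The
divergence theorem for $(\V x-\V a_F)qq'$ therefore gives (cf.\ \cite{WH})
\begin{equation}\label{iso}
(q,q')_F=(2i+d)(q,q'),\qquad q,q'\in\mathcal V_i .
\end{equation}
Since $\dim\mathcal V_i=\dim P_i(F)$, each $y_{F,i}$ is the trace of a unique
$\tilde y_{F,i}\in\mathcal V_i$. For $q\in\mathcal V_i$ with $i\le k$, the
divergence of $(\V x-\V a_F)q$ has degree $i$. Replacing $v^\circ$ by
$\Pi_iv^\circ$ and integrating by parts, we get
\[
(\gw v,(\V x-\V a_F)q)=(y_{F,i},q)_F+i(v_i,q).
\]
Thus $z_F=\Pi_k[(\V x-\V a_F)\cdot\gw v]$ satisfies
\[
\|z_F\|^2=\sum_{i=0}^k\|(2i+d)\tilde y_{F,i}+iv_i\|^2,\qquad
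\|(2i+d)\tilde y_{F,i}\|^2=(2i+d)\|y_{F,i}\|_F^2 .
\]
Clearly $\|z_F\|\lesssim\|\gw v\|$. It remains to prove
\begin{equation}\label{two}
\sum_ii^2\|v_i\|^2\lesssim\|\gw v\|^2,\qquad\|\gw v\|\lesssim\sum_F\|z_F\|.
\end{equation}

The matrix
\[
X=\tfrac12\sum_{F,F'}\ell_F\ell_{F'}(\V a_F-\V a_{F'})(\V a_F-\V a_{F'})^T
=\sum_F\ell_F\V a_F\V a_F^T-\V x\V x^T
\]
is bounded and positive semidefinite, and $X\V n=0$ on $\partial\hK$. The operator
$-\nabla\cdot X\nabla$ is symmetric and preserves every $P_i$. Comparison of
leading terms shows that it equals $i(i+d)$ on $\mathcal V_i$. The field
$\V w=X\nabla v^\circ$ belongs to $RT_k$, and
\[
(\gw v,\V w)=\sum_ii(i+d)\|v_i\|^2=(X\nabla v^\circ,\nabla v^\circ)\gtrsim\|\V w\|^2 .
\]
The Cauchy--Schwarz inequality gives the first bound in \eqref{two}.

Now fix a facet $F_0$, and write any $\V w\in RT_k$ as
$\V w'+(\V x-\V a_{F_0})q$ with $\V w'\in P_k^d$ and $q\in\mathcal V_k$. By
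orthogonality and \eqref{iso},
\begin{equation}\label{top}
(k+d)\|q\|^2=(\nabla\cdot\V w,q)=((\pi_{k+1}\V w)\cdot\V n,q)_{\partial\hK}
\lesssim(k+1)\|\pi_{k+1}\V w\|\,\|q\|.
\end{equation}
Moreover, $\V w'=\sum_F(\V w'\cdot\V n_F)(\V x-\V a_F)$. Hence
$\V w=\sum_F(\V x-\V a_F)q_F$ with $q_F\in P_k$ and $\|q_F\|\lesssim\|\V w\|$.
For $\V w=\gw v$ we obtain $\|\V w\|^2=\sum_F(z_F,q_F)$, which gives the second
bound in \eqref{two}.
\end{proof}

For $s\ge1$ and $g\in P_k(F)$, put
\[
\|v\|_{1,s}^2=\|\gw v\|^2+s^2\|v^\circ\|^2,\qquad
[g]_s^2=\sum_{j=0}^k\min\{s,D_j\}\|\pi_j^Fg\|_F^2,
\]
where
\[
D_j=\sum_{i=j}^k(i+1)\approx(k+1)(k-j+1).
\]
An \emph{extension} of $g$ is a function $v\in W_k(\hK)$ with $v^\partial=g$ on $F$
and $v^\partial=0$ on the other facets. By Lemma~\ref{lem:energy}, the extension
with zero interior value satisfies
\begin{equation}\label{zeroext}
\|\gw\{0,g\}\|^2\approx\sum_jD_j\|\pi_j^Fg\|_F^2 .
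\end{equation}

\begin{lem}\label{lem:trace}
For $v\in W_k(\hK)$ and $s\ge1$, we have $[v^\partial|_F]_s\lesssim\|v\|_{1,s}$.
\end{lem}

\begin{proof}
Fix $j$. For $j\le i\le k$,
\[
\pi_j^Fv^\partial=\pi_j^Fy_{F,i}+\sum_{b=j}^i\pi_j^Fv_b .
\]
Let $n\ge j$ be minimal with $\Theta=\sum_{i=j}^n(i+1)\ge\min\{s,D_j\}$. Then
$n\le k$, and either $\Theta=j+1$ or $\Theta\le3s$. We square the identity,
multiply by $i+1$, and sum over $j\le i\le n$. By the Cauchy--Schwarz inequality,
\[
\Theta\|\pi_j^Fv^\partial\|_F^2\le2\sum_{i=j}^n(i+1)\|\pi_j^Fy_{F,i}\|_F^2
+2\sum_{b=j}^n\frac{\Theta^2}{b+1}\|\pi_j^Fv_b\|_F^2 .
\]
Here $\Theta^2\lesssim s^2+b^2$. Summing over $j$, and using \eqref{iso} and
Lemma~\ref{lem:energy}, proves the claim.
\end{proof}

The weights $D_j$ decrease from order $k^2$ to order $k$ as $j$ increases. When
the time step is small, the most oscillatory facet modes therefore have the least
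energy. A diffusion operator with a maximum principle cannot reproduce this.

\begin{pro}\label{pro:nogo}
Let $F$ be an interior facet of $\mathcal T_h$ with $s_K\ge(k+1)^2$ on both
adjacent elements. Let $\mathcal P$ be symmetric and positive definite. Suppose
there is a nonnegative measure $\nu$ on $F\times F$ such that, for all loads
$v\mapsto(f,v^\partial)_F$ with $f\in P_k(F)$,
\[
\mathcal P(f)=\iint f(\V x)f(\V y)\,d\nu(\V x,\V y).
\]
Then the ratio of the extreme eigenvalues of $\mathcal PA_p$ is $\gtrsim k$.
\end{pro}

\begin{proof}
We may assume that $k$ is large, and we use reference coordinates on $F$. Let
$\omega$ be the sum of $\kappa\Delta t\,h_K^{d-2}$ over the two elements.
Lemma~\ref{lem:trace} gives $A_p^{-1}(1)\lesssim(\omega k^2)^{-1}$.

Let $\ell$ be a barycentric coordinate of $F$, let $z=2\ell-1$, and put
$f=(1-z^2)P_{k-2}^{(d-2,0)}(z)$. The Jacobi polynomial is orthogonal to
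$P_{k-3}(F)$, so $f\perp P_{k-5}(F)$. The classical bounds
\cite[Theorems~7.32.2 and~8.21.8]{Szego} give
$\|f\|_\infty\approx\|f\|_F\approx k^{-1/2}$. Testing with $\{0,f\}$ and using
\eqref{zeroext}, we find $A_p^{-1}(f)\gtrsim\|f\|_\infty^2(\omega k)^{-1}$. Thus
$A_p^{-1}(f)\gtrsim k\|f\|_\infty^2A_p^{-1}(1)$, whereas
$\mathcal P(f)\le\|f\|_\infty^2\mathcal P(1)$.
\end{proof}

We now split the degrees into bands on which $D_j$ is essentially constant. Let
$n$ be the largest integer with $2^n\le(k+1)/2$. Let $\psi_0(j),\dots,\psi_n(j)$
be the piecewise linear hat functions of the variable $k-j+1$ with nodes
$1,2,4,\dots,2^n$, continued by constants beyond $2^n$. They sum to one, and
$D_j\approx(k+1)2^l$ on the support of $\psi_l$. Define
\[
\Delta_lv=\Big\{\sum_i\psi_l(i)v_i,\;\sum_j\psi_l(j)\pi_j^Fv^\partial\Big\}.
\]
We use the same symbol for the action on one facet. The operator
$\tilde\Delta_l=\sum_{|l'-l|\le1}\Delta_{l'}$ satisfies
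$\Delta_l\tilde\Delta_l=\Delta_l$. Finally, let
\[
H(g)=\min\{\|\gw v\|^2:\ v\text{ is an extension of }g\}.
\]
This form is invariant under the symmetries of $F$.

\begin{lem}\label{lem:bands}
For $g,g_0,\dots,g_n\in P_k(F)$,
\[
\sum_lH(\Delta_lg)\lesssim H(g),\qquad
H\Big(\sum_l\Delta_lg_l\Big)\lesssim\sum_lH(g_l).
\]
\end{lem}

\begin{proof}
The operator $\Delta_l$ maps extensions of $g$ to extensions of $\Delta_lg$. It is
therefore enough to prove both bounds for the form $\|\gw\cdot\|^2$ on $W_k(\hK)$.
Since $y_{F,i}=\sum_{b\le i}(\pi_b^Fv^\partial-v_b|_F)$, summation by parts gives
\[
y_{F,i}(\Delta_lv)=\psi_l(i)y_{F,i}(v)+t_{l,i}(v),\qquad
t_{l,i}(v)=\sum_{b<i}\big(\psi_l(b)-\psi_l(b+1)\big)y_{F,b}(v).
\]
Let $\Lambda_l$ be the set of degrees $b$ with $\psi_l(b)\ne0$, or with $b<k$ and
$\psi_l(b+1)\ne0$. These sets have bounded overlap.

In $t_{l,i}$, at most $2^{l+1}$ differences are nonzero. Each has size at most
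$2^{1-l}$ and occurs at a degree $b\ge(k+1)/2$. Consequently,
\[
(k+1)\|t_{l,i}(v)\|_F^2\lesssim2^{-l}\sum_{b\in\Lambda_l}e_b(v),
\qquad t_{l,i}=0\quad\text{if }k-i+1\ge2^{l+1}.
\]
Lemma~\ref{lem:energy} now gives
$\|\gw\Delta_lv\|^2\lesssim\sum_{b\in\Lambda_l}e_b(v)$. Summation over $l$ proves
the first bound.

Next, consider $\sum_l\Delta_lv^{(l)}$. At each degree, at most two terms contain
a nonzero factor $\psi_l(i)$. The remaining terms satisfy
\[
\sum_i(i+1)\Big\|\sum_lt_{l,i}(v^{(l)})\Big\|_F^2
\lesssim\sum_{l,l'}2^{\min\{l,l'\}-(l+l')/2}\|\gw v^{(l)}\|\,\|\gw v^{(l')}\|.
\]
The coefficient on the right is $2^{-|l-l'|/2}$, and the second bound follows.
\end{proof}

Each band will lead to a problem of the form $H+s$, where $s$ denotes a multiple
of the identity. We also need the interior form $I_s(q)=\|\{q,0\}\|_{1,s}^2$ on
$P_k(\hK)$. By duality,
\begin{align}
I_s^{-1}(f)&=\min_{\boldsymbol\sigma\in RT_k}
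\big(\|\boldsymbol\sigma\|^2+s^{-2}\|f-\nabla\cdot\boldsymbol\sigma\|^2\big),
&&f\in P_k(\hK),\label{dualK}\\
(H+s)^{-1}(f)&=\min_{\boldsymbol\sigma\in RT_k,\ \nabla\cdot\boldsymbol\sigma=0}
\big(\|\boldsymbol\sigma\|^2+s^{-1}\|f-\boldsymbol\sigma\cdot\V n\|_F^2\big),
&&f\in P_k(F).\label{dualF}
\end{align}

\begin{lem}\label{lem:dual}
Let $s\ge1$. If $RT_k$ is replaced by $H(\operatorname{div},\hK)$, the minima in
\eqref{dualK} and \eqref{dualF} decrease by at most a constant factor.
\end{lem}

\begin{proof}
For \eqref{dualK}, let $\Sigma=\hK$, $\beta=1$, and $Y=H_0^1(\hK)$. For
\eqref{dualF}, let $\Sigma=F$, $\beta=1/2$, and
$Y=H_{00}^{1/2}(F)=[L^2(F),H_0^1(F)]_{1/2}$. The latter is the trace space of the
functions in $H^1(\hK)$ that vanish on the other facets. Let $M^2$ be the minimum
over $H(\operatorname{div},\hK)$. In either case $f=f_0+f_1$, with
$s^{-\beta}\|f_0\|_\Sigma+\|f_1\|_{Y'}\lesssim M$.

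Fix a smooth $\eta$ with integral one and compact support in the interior of
$\Sigma$. Put $t=1/(2s)$ and
\[
Uf(\V x)=\int_\Sigma f((1-t)\V x+t\V y)\,\eta(\V y)\,d\V y .
\]
Then $U$ preserves $P_k(\Sigma)$. Its adjoint acts on functions extended by zero.
It is a contraction by the factor $1-t$ followed by mollification at scale $t$,
and it preserves support in $\Sigma$. Thus $U^*$ is bounded on $L^2$ and on
$H_0^1$, and
\[
\|U^*\phi\|_{H^1}\lesssim t^{-1}\|\phi\|,\qquad
\|\phi-U^*\phi\|\lesssim t\|\phi\|_{H_0^1}.
\]
Interpolation and duality give
\[
\|Uf\|_\Sigma\lesssim\|f_0\|_\Sigma+t^{-\beta}\|f_1\|_{Y'}\lesssim s^\beta M,\qquad
\|f-Uf\|_{Y'}\lesssim t^\beta\|f_0\|_\Sigma+\|f_1\|_{Y'}\lesssim M .
\]
We apply Proposition~\ref{pro:EV} to the polynomial $f-Uf$. In the first case it
is the prescribed divergence, with $\Gamma=\emptyset$. In the second it is the
prescribed normal trace on $\Gamma=F$, with zero divergence. The resulting field
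has norm $\lesssim M$ and leaves the residual $Uf$.
\end{proof}

\begin{lem}\label{lem:ext}
For $s\ge1$, every $g\in P_k(F)$ has an extension $v$ with
$\|v\|_{1,s}^2\lesssim H(g)+[g]_s^2$.
\end{lem}

\begin{proof}
Minimize $\|\nabla\phi\|^2+s\|\phi\|_F^2$ over all $\phi\in H^1(\hK)$ that vanish
on the other facets and satisfy $\Pi_k^F\phi=g$. The minimum is a quadratic form in
$g$, whose inverse is the minimum in \eqref{dualF} taken over
$H(\operatorname{div},\hK)$. By Lemma~\ref{lem:dual}, this form is
$\lesssim H(g)+s\|g\|_F^2$.

Let $\phi$ be the minimizer. Integration along the normal to $F$ gives
\[
\|\phi\|_{\{\ell_F<1/s\}}^2\lesssim s^{-1}\|\phi\|_F^2+s^{-2}\|\nabla\phi\|^2 .
\]
By \eqref{commute}, the extension $v=Q_k(\phi\max\{1-s\ell_F,0\})$ satisfies
\begin{equation}\label{layer}
\|v\|_{1,s}^2\lesssim H(g)+s\|g\|_F^2 .
\end{equation}

Now let $g'$ be the sum of $\Delta_lg=\Delta_l\tilde\Delta_lg$ over all $l$ with
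$(k+1)2^l>s$. Lemma~\ref{lem:bands} gives $H(g')\lesssim H(g)$. The modes of $g'$
have $D_j\gtrsim s$, and those of $g-g'$ have $D_j\lesssim s$. We extend $g'$ by
\eqref{layer} and $g-g'$ by \eqref{zeroext}.
\end{proof}

Logarithms enter the condition numbers only through the next lemma.

\begin{lem}\label{lem:face}
For $v\in W_k(\hK)$ and $g\in P_1(F)$,
\[
H(v^\partial|_F)\lesssim L^2\|v\|_{1,1}^2,\qquad H(g)\lesssim L\|g\|_F^2 .
\]
\end{lem}

\begin{proof}
By duality, $H(g)^{1/2}$ is the maximum of $(g,\boldsymbol\sigma\cdot\V n)_F$ over
divergence-free $\boldsymbol\sigma\in RT_k$ with $\|\boldsymbol\sigma\|=1$. Fix
such a field. The Nikolskii inequality gives
$\|\boldsymbol\sigma\|_\infty\lesssim(k+2)^d$. Put
\[
\epsilon=(k+2)^{-2d},\qquad\varrho=\min_{F'\ne F}\ell_{F'},\qquad
\chi=\frac{\varrho}{\varrho+\ell_F+\epsilon}.
\]
Then $\chi$ vanishes on the other facets, and $\|1-\chi\|_F\lesssim\epsilon^{1/2}$.
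For $\phi\in H^1(\hK)$, it follows that
\[
|(\phi,\boldsymbol\sigma\cdot\V n)_F|
\le|(\nabla(\chi\phi),\boldsymbol\sigma)|
+\|\boldsymbol\sigma\|_\infty\|1-\chi\|_F\|\phi\|_F
\lesssim\|\phi\|_{H^1}+\|\phi\nabla\chi\|.
\]
We have $|\nabla\chi|\lesssim(\operatorname{dist}(\V x,\partial F)+\epsilon)^{-1}$,
and $\partial F$ has codimension two. Thus $\|\nabla\chi\|^2\lesssim L$. Taking
$\phi$ affine proves the second claim.

For general $\phi$, we extend it to a neighborhood of $\hK$. In the planes normal
to each codimension-two face, we apply the two-dimensional Hardy inequality with
weight $(|\V x|\log|\V x|)^{-2}$. This gives
$\|\phi\nabla\chi\|\lesssim L\|\phi\|_{H^1}$. The Neumann data equal to
$\boldsymbol\sigma\cdot\V n$ on $F$ and to zero elsewhere therefore have
$H^{-1/2}(\partial\hK)$ norm $\lesssim L$. By Proposition~\ref{pro:EV}, they are
the normal trace of some $\boldsymbol\sigma'\in RT_k$ with constant divergence and
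$\|\boldsymbol\sigma'\|+\|\nabla\cdot\boldsymbol\sigma'\|\lesssim L$. Finally,
\[
(v^\partial,\boldsymbol\sigma\cdot\V n)_F
=(\gw v,\boldsymbol\sigma')+(v^\circ,\nabla\cdot\boldsymbol\sigma')
\lesssim L\|v\|_{1,1}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence and cost of MINRES}\label{sec:minres}

\subsection{Convergence analysis with a block diagonal preconditioner}

For each $s\ge1$ we use three linear operators on $\hK$. The first two,
$\mathcal I_s$ and $\mathcal H_s$, are symmetric. The third, $E_s$, maps
$g\in P_k(F)$ to an extension whose interior value has mean zero. We require
\begin{equation}\label{local}
\mathcal I_s\approx I_s^{-1},\qquad\mathcal H_s\approx(H+s)^{-1},\qquad
\|E_sg\|_{1,s}^2\lesssim H(g)+[g]_s^2 .
\end{equation}
Fast operators with these properties are constructed in Section~\ref{sec:impl}.
All local norms and operators are taken in reference coordinates.

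We will use the standard Schwarz identity \cite{TW}. If the $\mathcal B_i$ are
positive definite and the ranges of the $R_i$ span the space, then
\begin{equation}\label{schwarz}
\Big(\sum_iR_i\mathcal B_iR_i^T\Big)^{-1}(v)
=\min\Big\{\sum_i\mathcal B_i^{-1}(w_i):\ v=\sum_iR_iw_i\Big\}.
\end{equation}

Let arbitrary weights $\omega_K>0$ and $s_K\ge1$ be given. For an interior facet
$F$, put
\[
\omega_F=\sum_{K\supset F}\omega_K,\qquad
s_{F,l}=\frac1{\omega_F}\sum_{K\supset F}\omega_K\min\{s_K,(k+1)2^l\},\qquad
\mathcal T_F=\frac1{\omega_F}\sum_l\Delta_l\mathcal H_{s_{F,l}}\Delta_l .
\]
Let $E_F$ extend by $E_{s_K}$ into the two adjacent elements and by zero
elsewhere. Let $R_K$ be the inclusion of the interior unknowns of $K$. On $W_k^0$,
define
\[
\mathcal F(\omega,s)=\sum_K\omega_K^{-1}R_K\mathcal I_{s_K}R_K^T
+\sum_FE_F\mathcal T_FE_F^T .
\]

\begin{lem}\label{lem:fine}
For $v\in W_k^0$, uniformly in the weights,
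\[
\mathcal F(\omega,s)^{-1}(v)\approx
\sum_K\omega_K\Big(\|v\|_{1,s_K}^2+\sum_{F\subset\partial K}H(v^\partial|_F)\Big).
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{TF}
\mathcal T_F^{-1}(g)\approx\sum_{K\supset F}\omega_K\big(H(g)+[g]_{s_K}^2\big).
\end{equation}
By \eqref{schwarz}, the left side is equivalent to the minimum of
$\omega_F\sum_l(H(g_l)+s_{F,l}\|g_l\|_F^2)$ over all decompositions
$g=\sum_l\Delta_lg_l$. On band $l$ and on its neighbors,
$\sum_K\omega_K\min\{s_K,D_j\}\approx\omega_Fs_{F,l}$. The lower bound in
\eqref{TF} follows from the bounded overlap of the bands and the second inequality
of Lemma~\ref{lem:bands}. The upper bound follows from the first inequality, with
$g_l=\tilde\Delta_lg$.

The decomposition $v=\sum_KR_Kq_K+\sum_FE_Fg_F$ is unique, with
$g_F=v^\partial|_F$. Hence
\[
\mathcal F^{-1}(v)\approx\sum_K\omega_K\Big(I_{s_K}(q_K)
+\sum_{F\subset\partial K}\big(H(g_F)+[g_F]_{s_K}^2\big)\Big).
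\]
By \eqref{local} and the triangle inequality, $I_{s_K}(q_K)$ can be replaced here
by $\|v\|_{1,s_K}^2$. The terms $[g_F]_{s_K}^2$ can then be dropped, by
Lemma~\ref{lem:trace}.
\end{proof}

Next, for $r\in\{0,1\}$ we define a prolongation from $W_r$ to $W_k$. On each
element, with $s=s_K$, it is given by
\[
Ju=Q_ku^\circ+\sum_FE_s\big(u^\partial|_F-u^\circ|_F\big).
\]
It preserves facet values and interior means, and it reproduces $P_r$.

\begin{lem}\label{lem:coarse}
Let $r=0$ and $s\ge1$, or let $r=1$ and $s=1$. Put $\theta=\min\{s,(k+1)^2\}$, and
let a bar denote the interior mean. For $u\in W_r(\hK)$, $v\in W_k(\hK)$, and
$w=v-JQ_rv$,
\begin{align}
\|Ju-\bar u\|_{1,s}^2&\lesssim L\theta\|\gw u\|^2,\label{c1}\\
\theta\|\gw Q_rv\|^2&\lesssim\|v-\bar v\|_{1,s}^2,\label{c2}\\
\|w\|_{1,s}^2+\sum_FH(w^\partial|_F)&\lesssim L^2\|v-\bar v\|_{1,s}^2.\label{c3}
\end{align}
\end{lem}

\begin{proof}
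We may assume $\bar u=\bar v=0$. Put $g=u^\partial|_F-u^\circ|_F$.
Lemma~\ref{lem:energy} at degree $r$ bounds both $\|g\|_F$ and
$\|Q_ku^\circ\|_{1,s}$ by a multiple of $\|\gw u\|$; the second quantity is zero
if $r=0$. By \eqref{local} and Lemma~\ref{lem:face},
$\|E_sg\|_{1,s}^2\lesssim(L+\theta)\|g\|_F^2$. This proves \eqref{c1}.

For $s=1$, \eqref{c2} follows from \eqref{commute}. For $r=0$, we have
$\|\gw Q_0v\|^2\approx\sum_F\|\pi_0^Fv^\partial\|_F^2$. Then \eqref{c2} follows
from Lemma~\ref{lem:trace}, because $\min\{s,D_0\}\approx\theta$.

Together, \eqref{c1} and \eqref{c2} give $\|w\|_{1,s}^2\lesssim L\|v\|_{1,s}^2$.
Also $w^\partial=v^\partial-\Pi_r^Fv^\partial$, and
$\|v^\partial\|_F\lesssim\|v\|_{1,1}$ by Lemma~\ref{lem:trace}. The two bounds of
Lemma~\ref{lem:face} now yield \eqref{c3}.
\end{proof}

For the displacement, let $\mathcal F_u$ and $J_u$ act componentwise, with
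$\omega_K=\mu h_K^{d-2}$, with $s_K=1$, and with the degree $r$ of (G) or (S). For
the pressure, let $\mathcal F_p$ and $J_p$ use $\omega_K=\kappa\Delta t\,h_K^{d-2}$,
the values $s_K$ in \eqref{sK}, and degree zero. Let $M_\mu$ be the mass matrix of
$\xi$ with weight $1/\mu$, which is diagonal in an orthogonal basis. Put
$J_S(\xi_c,p_c)=(\xi_c,J_pp_c)$. The preconditioner is
$\mathcal B=\operatorname{diag}(\mathcal B_u,\mathcal B_S)$, where
\begin{equation}\label{prec}
\mathcal B_u=\mathcal F_u+\frac1LJ_uA_c^{-1}J_u^T,\qquad
\mathcal B_S=\begin{bmatrix}M_\mu^{-1}&0\\0&\mathcal F_p\end{bmatrix}
+\frac1LJ_SS_c^{-1}J_S^T .
\end{equation}

\begin{thm}\label{thm:blocks}
For both (G) and (S), all $k\ge1$, all $\Delta t>0$, and all elementwise constant
$\mu,\kappa>0$ and $\lambda,\alpha,c_0\ge0$,
\[
L^{-2}A^{-1}\lesssim\mathcal B_u\lesssim A^{-1},\qquad
L^{-2}S^{-1}\lesssim\mathcal B_S\lesssim S^{-1}.
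\]
The constants depend only on shape regularity. The bounds remain true if
$A_c^{-1}$ and $S_c^{-1}$ are replaced by uniformly equivalent symmetric operators.
\end{thm}

\begin{proof}
We use \eqref{schwarz}, together with the inequality
$\|v^\circ-\bar v\|\lesssim\|\gw v\|$ on $\hK$, which is contained in
Lemma~\ref{lem:energy}.

\emph{The displacement block.}
The operators $J_u$ and $Q_r$ reproduce $\mathcal R$. On each element we may
therefore subtract the minimizing $\boldsymbol\rho\in\mathcal R$ before applying
Lemma~\ref{lem:coarse}. With Lemmas~\ref{lem:korn} and~\ref{lem:fine}, this gives
\begin{equation}\label{disp}
A(J_u\V u_c)\lesssim LA_c(\V u_c),\qquad A_c(Q_r\V u)\lesssim A(\V u),\qquad
\mathcal F_u^{-1}(\V u-J_uQ_r\V u)\lesssim L^2A(\V u).
\end{equation}
Also $A\lesssim\mathcal F_u^{-1}$. Hence $A\lesssim\mathcal B_u^{-1}\lesssim L^2A$.

\emph{The form $|\xi|_k$.}
Let a prime denote subtraction of the element mean. We claim that
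\begin{equation}\label{xi}
M_\mu(\xi')\lesssim|\xi|_k^2\lesssim M_\mu(\xi),\qquad
|\xi_c|_k^2\lesssim|\xi_c|_c^2\lesssim L|\xi_c|_k^2
\end{equation}
for all $\xi$ and all piecewise constant $\xi_c$.

For the first inequality, choose $\boldsymbol\phi\in H_0^1(K)^d$ on each element,
with $\nabla\cdot\boldsymbol\phi=\xi'/\mu$ and
$\|\nabla\boldsymbol\phi\|_K\lesssim\|\xi'/\mu\|_K$. Then test with
$Q_k\boldsymbol\phi$ and use \eqref{commute}. The second inequality follows from
$\mu\|\gw\cdot\V u\|_K^2\lesssim A_K(\V u)$. For the last two, observe that
$(\xi_c,\gw\cdot\V u)$ depends only on the facet means of $\V u$. Both $Q_r$ and
$J_u$ preserve these means, so \eqref{disp} applies.

\emph{The upper bound for $\mathcal B_S$.}
By orthogonality, the zeroth-order part of $C$ on an element is
\begin{equation}\label{split}
\big(\gamma^{-1}\|\bar\xi-\alpha\bar p\|_K^2+c_0\|\bar p\|_K^2\big)
+\big(\gamma^{-1}\|\xi'-\alpha p'\|_K^2+c_0\|p'\|_K^2\big),
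\end{equation}
where $p'=p^\circ-\bar p$. From \eqref{xi} and $\gamma\ge\mu/d$, we get
$S(\xi,0)\lesssim M_\mu(\xi)$. Lemma~\ref{lem:fine} gives
$S(0,p)\lesssim\mathcal F_p^{-1}(p)$.

For $(\xi,p)=J_S(\xi_c,p_c)$, the first bracket in \eqref{split} is a term of
$S_c(\xi_c,p_c)$, and the second equals $m\|p'\|_K^2$. By \eqref{c1},
\[
m\|p'\|_K^2+\kappa\Delta t\|\gw p\|_K^2
\lesssim L\theta_K\kappa\Delta t\|\gw p_c\|_K^2 .
\]
With \eqref{xi}, this gives $S(J_S(\xi_c,p_c))\lesssim LS_c(\xi_c,p_c)$. The
triangle inequality now yields $S\lesssim\mathcal B_S^{-1}$.

\emph{The lower bound for $\mathcal B_S$.}
Given $(\xi,p)$, we use the decomposition
\[
(\xi,p)=(\xi',\,p-J_pQ_0p)+J_S(\bar\xi,Q_0p).
\]
By \eqref{xi}, $M_\mu(\xi')\lesssim S(\xi,p)$. Combining this with the second
bracket in \eqref{split} and $\gamma\ge\mu/d$, we obtain
$\sum_Km\|p'\|_K^2\lesssim S(\xi,p)$. Therefore, with the pressure weights,
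\[
\sum_K\omega_K\|p-\bar p\|_{1,s_K}^2\lesssim S(\xi,p).
\]
Lemma~\ref{lem:fine} and \eqref{c3} give
$\mathcal F_p^{-1}(p-J_pQ_0p)\lesssim L^2S(\xi,p)$. Furthermore,
$|\bar\xi|_k\le|\xi|_k+|\xi'|_k\lesssim|\xi|_k$. Thus \eqref{c2}, \eqref{xi}, and
\eqref{split} give $S_c(\bar\xi,Q_0p)\lesssim LS(\xi,p)$. Adding the contributions
in \eqref{schwarz} shows that $\mathcal B_S^{-1}\lesssim L^2S$.

The last assertion is immediate from \eqref{prec}.
\end{proof}

\begin{thm}\label{thm:minres}
Under the assumptions of Theorem~\ref{thm:blocks}, the residuals of MINRES applied
to \eqref{system} with the preconditioner $\mathcal B$ satisfy
\[
\|\V r_{2i}\|_{\mathcal B}\le2\big(1-cL^{-2}\big)^i\,\|\V r_0\|_{\mathcal B},
\]
where $c>0$ depends only on shape regularity. For $0<\delta\le1/2$, the error in
the norm of $\mathcal D=\operatorname{diag}(A,S)$ is reduced by the factor $\delta$
in $O(L^2\log(L/\delta))$ iterations.
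\end{thm}

\begin{proof}
Let $\zeta\ne1$ be an eigenvalue of $\mathcal D^{-1}\mathcal A$. Eliminating the
displacement gives
\[
\zeta^2-\tau\zeta-1=0,\qquad\tau=|\xi|_k^2/S(\xi,p)\in[0,1].
\]
Hence every eigenvalue satisfies $(\sqrt5-1)/2\le|\zeta|\le(\sqrt5+1)/2$. By
Theorem~\ref{thm:blocks}, the moduli of the eigenvalues of $\mathcal B\mathcal A$
lie in an interval $[a,b]$ with $b/a\lesssim L^2$. The Chebyshev polynomial on
$[a^2,b^2]$ gives the residual bound. After scaling, the residual norm and the
$\mathcal D$-norm of the error differ by a factor $O(L)$.
\end{proof}

\subsection{Implementation}\label{sec:impl}

We represent polynomials in the orthonormal Jacobi bases of the reference simplex
and its facets \cite{KarSher}. Local vertices are ordered by a global numbering,
so that neighboring elements use the same facet basis. We call a linear operation
on one element \emph{fast} if it takes $k^d\plog(k+2)$ arithmetic operations, given
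precomputed data that depend only on $k$ and $d$. The transpose of a fast linear
algorithm is fast.

\begin{lem}\label{lem:fast}
Differentiation, multiplication by a coordinate, and restriction to a facet are
fast. There are fast operators $\mathcal I_s$ and $E_s$ for $s\ge1$, and
$\mathcal H_s$ for $1\le s\le(k+1)^2$, that satisfy \eqref{local}.
\end{lem}

\begin{proof}
\emph{Transforms.}
Put $\varsigma_i=\ell_0+\dots+\ell_i$ and $\eta_i=\ell_i/\varsigma_i$. Up to
normalization, the basis functions are
\[
\prod_{i=1}^d(1-\eta_i)^{b_i}P_{a_i}^{(2b_i+i-1,0)}(2\eta_i-1),
\qquad b_i=a_1+\dots+a_{i-1}.
\]
Summing over $a_d,\dots,a_1$ in turn converts $q\in P_k$ to the form
$\sum_{\V j}c_{\V j}\prod_i\eta_i^{j_i}$, with $j_i\le k$. Each sweep consists of
$O(k^{d-1})$ univariate basis conversions and multiplications, each of cost
$O(kL^2)$ \cite{BSS}. Evaluation and interpolation on tensor grids are fast by
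univariate polynomial arithmetic \cite{GG}. The facets are given by $\eta_i=0$ and
$\eta_1=1$. Coefficients are recovered from values by Gauss quadrature and the
transposed transform. This proves the first claim.

\emph{Sparse auxiliary problems.}
Divide $\hK$ into the $d+1$ cells $\{\ell_i=\max_j\ell_j\}$. Each is the image of a
cube under a fixed multilinear diffeomorphism. Let $Z$ be the conforming
tensor-product Raviart--Thomas space on these cells whose reference components
have degree $k+d$ in their own variable and $k+d-1$ in the others.

Row $i$ of the adjugate Jacobian has degree $d-1$ in variable $i$ and $d-2$ in the
others. Therefore
\[
RT_k(\hK)\subset Z\subset H(\operatorname{div},\hK).
\]
In particular, the loads in \eqref{dualK} and \eqref{dualF} are divergences and
normal traces of fields in $Z$. By Lemma~\ref{lem:dual}, both minima may be taken
over $Z$, up to constant factors.

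Subdivide each cube at the Gauss--Lobatto--Legendre points of degree $k+d$. In one
variable, a polynomial of this degree and its piecewise linear interpolant have
uniformly equivalent $L^2$ norms. The same holds for a polynomial of one degree
less and its piecewise averages \cite[Proposition~2]{PKD}. By taking tensor
products, we see that all norms in the two minimization problems are equivalent
to diagonal forms in the subface fluxes and the subcell integrals.

With these diagonal forms, each minimum is the energy of an electrical network.
The subcells are its nodes, and the subfaces are its edges. For \eqref{dualK}, the
boundary edges lead to the ground, and each node is also grounded with conductance
$s^2$ times its volume. For \eqref{dualF}, each edge through $F$ ends in an extra
node, grounded with conductance $s$ times the area of the subface. The other
boundary edges again lead to the ground. In both cases the minimum is
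$(Tf)^T\Lambda_s^{-1}Tf$. Here $\Lambda_s$ is a grounded graph Laplacian with
$O(k^d)$ nonzero entries, and $Tf$ lists the integrals of $f$ over the subcells or
subfaces.

By \cite{KS}, a grounded Laplacian with $m'$ nonzero entries has an approximate
Cholesky factorization with $O(m'\log^3m')$ nonzero entries, spectrally between
$1/2$ and $3/2$ times the matrix. It can be found in nearly linear time with high
probability. Using this factorization in place of $\Lambda_s$ defines
$\mathcal I_s$ and $\mathcal H_s$.

We may round $s\le(k+1)^2$ to a power of two, so only $O(L)$ factorizations are
needed. For $s>(k+1)^2$ we take $\mathcal I_s=s^{-2}$. This is permitted because
Lemma~\ref{lem:energy} and \eqref{iso} give
$\|\gw\{q,0\}\|\lesssim(k+1)^2\|q\|$.

\emph{The map $T$ is fast.}
On each cell, $\ell_i$ and $\varsigma_i$ are multilinear in the cube coordinates.
Choose $k'\in[k,2k]$ such that $k'+1$ is a power of two. Then
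\[
q\prod_i\varsigma_i^{k'}=\sum_{\V j}c_{\V j}\prod_i\ell_i^{j_i}\varsigma_i^{k'-j_i}.
\]
To expand the right side in the cube coordinates, halve all $d$ index ranges.
This gives $2^d$ problems of half the size, which are combined by fast polynomial
multiplication in $O(k^dL)$ operations. The total cost is $O(k^dL^2)$. We evaluate
the result on an interior tensor grid, divide by $\prod_i\varsigma_i^{k'}$, and
multiply by the Jacobian. Interpolation and integration in each variable then
give $Tq$. The same procedure works on a facet.

\emph{The extension.}
Starting from $\{0,g\}$, apply $O(L)$ steps of damped Richardson iteration,
preconditioned by $\mathcal I_s$, to minimize $\|\cdot\|_{1,s}^2$ over the interior
value. By \eqref{zeroext}, the initial energy is $\lesssim(k+1)^2\|g\|_F^2$. The
excess over the minimum therefore falls below $\|g\|_F^2\le[g]_s^2$. By
Lemma~\ref{lem:ext}, the result $v$ satisfies the bound in \eqref{local}.

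Finally, let $\phi\in H_0^1(\hK)$ be a fixed function of mean one, and put
$E_sg=v-\bar v\,Q_k\phi$. The correction has norm
$\lesssim s|\bar v|\lesssim\|v\|_{1,s}$.
\end{proof}

By Lemma~\ref{lem:dual} with $s=1$, the choice
$|f|_{-1,K}^2=h_K^{d+2}\mathcal I_1(f)$ is admissible in (S). We use it below.

\begin{thm}\label{thm:cost}
Let $0<\delta\le1/2$. Assume that the reference data of Lemma~\ref{lem:fast} are
available.
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:blocks}, the system
\eqref{system} can be solved to relative error $\delta$ in the $\mathcal D$-norm
with $O(L^2\log(L/\delta))$ applications of $A_c^{-1}$ and $S_c^{-1}$ and with
$Nk^d\plog(k/\delta)$ further arithmetic operations.
\item[(b)] Suppose in addition that (G) is used, that $\mu$ is constant and scaled
to one, and that $\Omega$ is a fixed Lipschitz domain. Let $R\ge2$ be an upper
bound for $\lambda$, $\alpha$, and $(\kappa\Delta t)^{-1}$. Then a randomized
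algorithm reaches this accuracy, with high probability, in
$Nk^d\plog(NkR/\delta)$ arithmetic operations in total. The constants in this part
also depend on $\Omega$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Each facet has $O(L)$ bands, and $1\le s_{F,l}\le(k+1)^2$. By
Lemma~\ref{lem:fast}, all parts of $\mathcal B$ other than the two low-order
solves cost $Nk^d\plog(k+2)$ operations.

The same lemma covers the application of $\mathcal A$, except for the
$L^2(K)$ projection onto $RT_k(K)$ that defines $\gw$. The space $RT_k(K)$ is the
orthogonal sum of $P_k(K)^d$ and
$\{\pi_{k+1}((\V x-\V a_{F_0})q):q\in\mathcal V_k\}$. By \eqref{top}, the Gram
matrix of the second summand is uniformly well conditioned, and it is fast to
apply. We replace its inverse by $O(\log(1/\delta))$ Richardson steps.

This changes only the part of $\gw v$ of degree $k+1$, by a relative amount that
can be made a small multiple of $\delta$. By Lemma~\ref{lem:korn}, the forms $A$
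and $C$ change by a comparable relative amount, while $B$ is unchanged. Since
$\mathcal A$ is uniformly well conditioned in the $\mathcal D$-norm, the relative
change in the solution is of the same order. Theorem~\ref{thm:minres} completes
the proof.

(b) It suffices to find fast operators equivalent to $A_c^{-1}$ and $S_c^{-1}$.
For $v\in W_0$, Lemma~\ref{lem:energy} reads
\[
\|\gw v\|_K^2\approx h_K^{d-2}\sum_F(v^\partial|_F-v^\circ)^2 .
\]
Thus $A_c$ is equivalent to a grounded graph Laplacian, and \cite{KS} applies.

The continuous inf-sup condition and \eqref{commute} give
$|\xi|_c^2\approx\|\xi\|^2-(\V w^T\xi)^2$, where
$\V w^T\xi=|\Omega|^{-1/2}\int_\Omega\xi$. This is the rank-one defect treated in
\cite{HW}. Let $G$ be the form $S_c$ with $|\xi|_c^2$ replaced by $\|\xi\|^2$, and
put $G_0=G-\V w\V w^T$. Then $S_c\approx G_0$. Since $\gamma\ge1$,
\[
G(\xi,p)\approx\|\xi\|^2
+\sum_K\big(m\|p^\circ\|_K^2+\theta_K\kappa\Delta t\|\gw p\|_K^2\big).
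\]
This is again equivalent to a grounded Laplacian. The bound
$\|\xi\|\le\|\xi-\alpha p^\circ\|+R\|p^\circ\|$ and the discrete Poincar\'e
inequality $\|p^\circ\|\lesssim\|\gw p\|$ show that $G\lesssim R^3G_0$.

Now $O(\log R)$ Richardson steps for $G$, preconditioned by the factorization of
\cite{KS}, define a symmetric operator $\mathcal G$ with
$G\le\mathcal G^{-1}\le G+G_0$. Hence $\mathcal G^{-1}-\V w\V w^T$ lies between
$G_0$ and $2G_0$. Its inverse is applied by the Sherman--Morrison formula in
$N\plog(NR)$ operations.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}

On shape-regular triangular and tetrahedral meshes, a WG poroelasticity system of
any degree can be solved with polylogarithmically many low-order solves on the
same mesh and nearly linear additional work. The bounds are uniform in the time
step, in the domain, and in arbitrary jumps of all five coefficients between
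elements. Two features of the preconditioner are specific to the combination of
high degree and small time steps. The facet unknowns are split into bands measured
from the top degree, and the low-order system uses the enlarged permeability
$\theta_K\kappa$.

We have not analyzed rounding errors or the discretization error of (S), and we
report no numerical experiments. The fast transforms in Lemma~\ref{lem:fast} pass
through monomial coefficients, so a floating-point implementation would need
stable substitutes. Theorems~\ref{thm:blocks} and~\ref{thm:minres} do not depend
on how these transforms are evaluated. Strongly anisotropic meshes and large
coefficient jumps inside an element are not covered by the analysis.

\end{document}
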